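\documentclass[twoside]{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,url,braket,hyperref,cite,algorithm,algorithmic}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}

\begin{document}

\centerline{\bf TWENTY QUESTIONS ON A QUANTUM ENSEMBLE}
\vspace*{0.035truein}
\centerline{\bf AN ITERATED-LOGARITHM BARRIER}
\vspace*{0.035truein}
\centerline{\bf AND A HIERARCHY OF MEASUREMENTS}
\vspace*{0.3truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The quantum guesswork counts the queries needed to identify the state of an ensemble when each query names one state. When a query may name any set of states, the cost is expected to be the entropy, and for commuting states Huffman's theorem confirms this to within one query. We show that in general no function of the entropy alone bounds the cost, and we determine the worst case. Among finite-dimensional ensembles of $N$ states with conditional von Neumann entropy at most $h$, where $1\le h\le\log N$, the worst-case expected number of queries needed to identify the state from one copy without error is $(1+o(1))(h+\log^*N)$, with $\log^*$ the iterated logarithm. If the system is measured at most $r$ times, the first time before any query, the worst case is of order $h^{1-1/r}(\log N)^{1/r}$ for every fixed $r$. Thus, while one measurement attains the guesswork, here each further measurement can save an unbounded factor. The extremal ensembles come from a random construction and can be taken uniform and vertex transitive. For pure states and unlimited measurements, we use the solution of the Kadison--Singer problem to remove the dependence on $N$.
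\end{abstract}

\section{Introduction}

We study a game between a referee and a guesser. The referee draws a label $X$ out of $N$ and hands over one copy of the corresponding quantum state, on a system $B$. The guesser, who knows the ensemble, must find $X$ by measuring $B$ and asking yes/no queries, and pays one unit per query. If every query has the form ``is $X=x$?'', the minimum expected cost is the \textit{quantum guesswork}~\cite{Mas94,CCWF15,HKDW20}. In that case any sequence of measurements can be replaced by a single one~\cite{HKDW20}. This reduction is the starting point of the algorithms of Dall'Arno, Buscemi, and Koshiba~\cite{DBK21}, who also remark that the cost would be the entropy if several states could be queried at once.

Here we ask whether the entropy really is the cost of queries of the form ``is $X\in\cS$?'', and how many measurements are needed to attain that cost. For commuting states, one measurement followed by a Huffman code~\cite{Huf52} costs at most $H(X|B)+1$. For arbitrary states, the conditional von Neumann entropy $H(X|B)$ is the optimal rate over many independent instances with vanishing error~\cite{DW03}, and fixed-length one-shot codes are governed by the smooth max-entropy~\cite{RR12}. On the other hand, because of locking~\cite{DHLST04}, a guesser who measures only at the start may need of order $\log N$ queries when $H(X|B)\le1$. The effect of the timing of a query on the probability of success is studied in Ref.~\cite{LH26}. Huffman's theorem is known to fail for a different task, the transmission of quantum states~\cite{AGHY16}. In our game the message is classical, and only the side information is quantum.

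Our main result is that the entropy does not control the cost even if the guesser may measure arbitrarily often. There are ensembles with $H(X|B)\le1$ that require $(1-o(1))\log^*N$ queries, and we give a strategy showing that this is the worst case, including the leading constant. The obstruction is a tradeoff between information and disturbance. To become certain of $X$, the guesser must turn quantum information into classical queries. If too much is extracted at once, the plays in which the extracted value is wrong become too expensive.

We also determine, up to constants, the worst-case cost for every fixed number of measurements. The result is an infinite hierarchy whose first level is locking. Finally, we show that with unlimited measurements the cost for pure states is bounded in terms of the entropy alone. The barrier therefore requires states that are both mixed and noncommuting.

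\section{Formalization}
\label{sect:formal}

Logarithms are in base two, $h_2$ is the binary entropy, and $\log^*M$ is the number of times $\log$ must be applied to $M$ to obtain a number at most one. Hilbert spaces are finite dimensional. We use standard properties of entropies, for which see Refs.~\cite{Wil17,Tom16}.

An \textit{ensemble} is a family $\cE=(\rho_x)_{x\in\cX}$ of positive semidefinite operators, where $\Tr\rho_x$ is the probability of label $x$. We write $\sigma:=\sum_x\rho_x$ and call $w:=\Tr\sigma$ the \textit{weight}. The referee's ensemble has weight one and $N\ge2$ labels, while branches of the game carry smaller weights. With $S(A):=-\Tr A\log A$ and $D(A\|B):=\Tr A(\log A-\log B)$, the \textit{entropy} of $\cE$ is
\begin{align*}
H(\cE):=\sum_xS(\rho_x)-S(\sigma)=-\sum_xD(\rho_x\|\sigma).
\end{align*}
This is $w$ times the conditional entropy $H(X|B)$ of the normalized ensemble, so $0\le H(\cE)\le w\log|\cX|$. We recall that
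\begin{align}
\label{eq:mixing}
S\Big(\sum_iA_i\Big)\le\sum_iS(A_i)\qquad\textrm{for }A_i\ge0,
\end{align}
and that the Shannon entropy of a random variable $\nu\in\{0,1,\dots\}$ satisfies
\begin{align}
\label{eq:geom}
H(\nu)\le\log(1+\E\nu)+\log e.
\end{align}

A \textit{strategy} is a finitely branching rooted tree. At each internal node the guesser tosses a coin, applies an instrument $(K_y)_y$ with $\sum_yK_y^\dagger K_y=I$, or queries a subset of $\cX$. At each leaf the guesser announces a label, and a leaf must be reached with probability one. Using one Kraus operator per outcome is no restriction, since part of an outcome can be ignored. We denote by $L$ the number of queries in a play.

For a node $v$, let $K_v$ be the product of the Kraus operators and of the square roots of the coin probabilities on the path to $v$, and let $F_v:=K_v^\dagger K_v$. Let $\ell_v$ be the number of answers received on that path, and $\cS_v$ the set of labels consistent with them. The ensemble at $v$ is $(K_v\rho_xK_v^\dagger)_{x\in\cS_v}$, and its weight is the probability of reaching $v$. The entropy of a set of nodes is the sum of the entropies of their ensembles. If no node of a set $\cV$ descends from another, then for every $x$
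\begin{align}
\label{eq:kraft}
\sum_{v\in\cV:\,x\in\cS_v}F_v\le I,\qquad\sum_{v\in\cV}2^{-\ell_v}F_v\le I.
\end{align}
Indeed, the summands are the effects of mutually exclusive events when the queries are answered according to $x$, or by fair coins, respectively.

A \textit{round} consists of one instrument, possibly trivial, followed by any number of coin tosses and adaptive queries. Let $Q_r(\cE)$ be the infimum of $\E L$ over strategies that err with probability zero and use at most $r\in\{1,2,\dots,\infty\}$ rounds in every play. Let $Q^\epsilon_\infty(\cE)$ be the infimum with unlimited rounds and error probability at most $\epsilon$. The \textit{worst-case cost} is
\begin{align*}
W_r(h,N):=\sup\left\{Q_r(\cE)\;\Big|\;\cE\textrm{ has $N$ labels and }H(\cE)\le h\right\}.
\end{align*}

\begin{lmm}[Entropy balance]
\label{lmm:balance}
Let $\cE$ have weight $w$.
\begin{enumerate}
\item[(a)] A query decreases the entropy by $H((\sigma_+,\sigma_-))\in[0,w]$, where $\sigma_\pm$ are the sums of the $\rho_x$ over the two answers.
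\item[(b)] An instrument with outcome $Y$ increases the entropy by at least zero and at most $wH(Y|X)$.
\end{enumerate}
\end{lmm}

\begin{proof}
Part (a) follows from the definition, and the lower bound in (b) is data processing. For the upper bound, the instrument is the isometry $\bigoplus_yK_y$ followed by a pinching. The pinching does not decrease $S(\sigma)$. It increases $S(\rho_x)$ by at most $\Tr\rho_x\cdot H(Y|X=x)$. This is an equality for rank one, and it follows in general from the spectral decomposition, Eq.~\eqref{eq:mixing}, and concavity of the Shannon entropy.
\end{proof}

The leaves of a zero-error strategy have zero entropy, and the entropy of the unfinished nodes at depth $k$ tends to zero with $k$. Hence $Q_\infty(\cE)\ge H(\cE)$.

\section{Main result}
\label{sect:main}

\begin{thm}[Iterated logarithm]
\label{thm:star}
There is an absolute constant $C$ such that the following hold for all $N\ge2$ and $0\le\epsilon\le1/2$, with $M:=\min\{N,1/\epsilon\}$.
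\begin{enumerate}
\item[(i)] Every ensemble $\cE$ with $N$ labels and entropy $H$ satisfies
\begin{align*}
Q^\epsilon_\infty(\cE)\le H+2\log(H+1)+\log^*M+C.
\end{align*}
\item[(ii)] There is an ensemble $\cE$ with $N$ labels, not depending on $\epsilon$, such that $H(\cE)\le1$ and
\begin{align*}
Q^\epsilon_\infty(\cE)\ge\log^*M-\log^*\log^*M-C.
\end{align*}
\end{enumerate}
Moreover, $W_\infty(h,N)=(1+o(1))(h+\log^*N)$ as $N\to\infty$, uniformly in $1\le h\le\log N$.
\end{thm}

\begin{thm}[Hierarchy]
\label{thm:rounds}
For every integer $r\ge1$ there are $c_r,C_r>0$ such that, whenever $1\le h\le\log N$,
\begin{align*}
c_r\,h^{1-1/r}(\log N)^{1/r}\le W_r(h,N)\le C_r\,h^{1-1/r}(\log N)^{1/r}.
\end{align*}
In particular, the ratio $Q_r/Q_{r+1}$ is unbounded on ensembles of entropy at most one.
\end{thm}

\begin{thm}[Pure states]
\label{thm:pure}
There is an absolute constant $C$ such that every ensemble $\cE$ of pure states with entropy $H$ satisfies $Q_\infty(\cE)\le H+2\log(H+1)+C$.
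\end{thm}

In this section we prove the upper bounds of Theorems~\ref{thm:star} and~\ref{thm:rounds}. The lower bounds are postponed to Section~\ref{sect:examples}, and Theorem~\ref{thm:pure} to Section~\ref{sect:pure}.

Our strategies ask random queries until a candidate emerges, and then verify it. This outline is familiar from classical interactive coding~\cite{YI79,BR11,Koz15}, and tower-like sequences of hash lengths appear in Ref.~\cite{ST13}. The new difficulty is that reading a wrong candidate can destroy the side information. We therefore keep the candidate in a quantum register and read it gradually.

For Hermitian $A$ supported on the support of $B\ge0$, let $R(A,B):=\Tr AB^{-1/2}AB^{-1/2}$. For $A\ge0$ this is the quantity defining the sandwiched R\'enyi divergence of order two. It is convex and nonincreasing in $B$, and $D(A\|B)\le\Tr A\cdot\log(R(A,B)/\Tr A)$~\cite{Tom16}. Let
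\begin{align*}
P(\cE):=\sum_xR(\rho_x,\sigma)\in[0,w]
\end{align*}
be the success probability of the pretty good measurement~\cite{HW94}. Let $\err(\cE)$ be the minimum of $w-\sum_x\Tr\Lambda_x\rho_x$ over measurements $(\Lambda_x)$. Like the entropy, both are extended additively to sets of nodes.

A \textit{random query} is the set $\{x\,|\,s_x=+1\}$, for independent uniform signs $s_x$. Part (a) of the next lemma is a form of privacy amplification~\cite{RK05}, and part (c) is a form of the quantum Goldreich--Levin argument~\cite{AC02}.

\begin{lmm}[Random queries]
\label{lmm:random}
Let $\delta$ be the expected decrease of the entropy of $\cE$ under a random query.
\begin{enumerate}
\item[(a)] One has $\delta\ge w-2P(\cE)$.
\item[(b)] If $\rho_x\le\sigma/2$ for all $x$, the expected sum of $P$ over the two answers is at least $\frac43P(\cE)$.
\item[(c)] One has $\err(\cE)\le4\delta$.
\end{enumerate}
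\end{lmm}

\begin{proof}
Let $\Delta_s:=\sum_xs_x\rho_x$, so that $\sigma_\pm=(\sigma\pm\Delta_s)/2$, and let $\delta_s:=H((\sigma_+,\sigma_-))$.

(a) Comparing $\sigma_+\oplus\sigma_-$ with $\sigma/2\oplus\sigma/2$ gives
\begin{align*}
w-\delta_s=\sum_\pm D(\sigma_\pm\|\sigma/2)\le w\log\left(1+\frac{R(\Delta_s,\sigma)}w\right)\le2R(\Delta_s,\sigma).
\end{align*}
The signs are uncorrelated, so $\E R(\Delta_s,\sigma)=P(\cE)$.

(b) The sum in question is $\sum_xR(\rho_x,\sigma_{s_x})$, and $\E\sigma_{s_x}=(\sigma+\rho_x)/2\le3\sigma/4$. By convexity and monotonicity, $\E R(\rho_x,\sigma_{s_x})\ge\frac43R(\rho_x,\sigma)$.

(c) Let $\eta_s:=\err((\sigma_+,\sigma_-))$. By Helstrom's formula there is a Hermitian $O_s$ with $O_s^2=I$ and $\Tr O_s\Delta_s=w-2\eta_s$. Since the conditional entropy is at least the min-entropy, $\delta_s\ge-w\log(1-\eta_s/w)\ge\eta_s$. Put $B_x:=\E[s_xO_s]$. Bessel's inequality gives $\sum_xB_x^2\le\E O_s^2=I$, so the $B_x^2$ can be completed to a measurement. As $B_x^2\ge2B_x-I$, its success probability is at least
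\begin{align*}
2\sum_x\Tr B_x\rho_x-w=2\,\E\Tr O_s\Delta_s-w\ge w-4\delta.
\end{align*}
\end{proof}

\begin{lmm}[Alarm]
\label{lmm:alarm}
For every ensemble $\cE$ there are $\Lambda_x\ge0$ with $\Lambda:=\sum_x\Lambda_x\le I$ and the following properties. Let $K:=\sqrt{I-\Lambda}$, $\cE':=(K\rho_xK)_x$, and $\alpha:=\Tr\Lambda\sigma$. Then
\begin{enumerate}
\item[(a)] $\sum_x\Tr\Lambda_x\rho_x\ge\alpha/2$;
\item[(b)] $K\rho_xK\le K\sigma K/2$ for all $x$;
\item[(c)] $\sqrt{P(\cE)}\le\sqrt{P(\cE')}+\sqrt\alpha$.
\end{enumerate}
\end{lmm}

\begin{proof}
Choose the $\Lambda_x$ to maximize $\sum_x\Tr\Lambda_x(\rho_x-\sigma/2)$. The maximum is nonnegative, which is (a). If $K(\rho_x-\sigma/2)K$ had a unit eigenvector $\phi$ with positive eigenvalue, adding $K\proj\phi K$ to $\Lambda_x$ would be feasible and would increase the objective. This proves (b).

Let $V$ be the block row with blocks $\sqrt{\rho_x}$, and let $G:=V^\dagger V$ and $G':=V^\dagger K^2V$. Since $\sqrt G=V^\dagger\sigma^{-1/2}V$, the block-diagonal part of $\sqrt G$ has Hilbert--Schmidt norm $\sqrt{P(\cE)}$. The same computation for $KV$ relates $\sqrt{G'}$ to $\sqrt{P(\cE')}$. The Powers--St{\o}rmer inequality~\cite{PS70} gives
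\begin{align*}
\|\sqrt G-\sqrt{G'}\|_2^2\le\|G-G'\|_1=\Tr V^\dagger\Lambda V=\alpha,
\end{align*}
and (c) follows from the triangle inequality.
\end{proof}

The \textit{alarm test} is the instrument with the two Kraus operators $K$ (no alarm) and $\sum_x\ket x\otimes\sqrt{\Lambda_x}$ (alarm), computed from the current ensemble. An alarm creates a new register, which is left unmeasured.

An \textit{$m$-bit check} on such a register proceeds as follows. Draw a uniformly random function $f:\cX\to\{0,1\}^m$, or take an injective one if $2^m\ge N$. Measure the projectors $\sum_{x\in f^{-1}(y)}\proj x$, and on outcome $y$ query $f^{-1}(y)$. All checks are diagonal in the same basis. Their statistics are therefore the same as if the register had been measured at once, with an outcome that we call the \textit{candidate}. A right candidate always passes. A wrong one passes with probability at most $2^{-m}$, and never if $2^m\ge N$.

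Suppose that a check is reached with a wrong candidate with probability at most $p$. Lemma~\ref{lmm:balance}, Fano's inequality for the estimate $f(X)$ of the outcome, and concavity of $h_2$ show that the check increases the entropy by at most
\begin{align}
\label{eq:fano}
h_2(\min\{p,1/2\})+pm.
\end{align}
Hence each check can be exponentially longer than the previous one. Let $m_1:=1$, $m_{i+1}:=2^{m_i}$, and $t:=\log^*M$, so that $2^{m_t}\ge M$. This leads to Algorithm~\ref{algo:main}.

\begin{algorithm}
\caption{Identification (unlimited rounds)}
\label{algo:main}
\begin{algorithmic}
\REQUIRE one copy of a state of $\cE$
\ENSURE the output is wrong with probability at most $\epsilon$
\REPEAT
\WHILE{the alarm test gives no alarm}
\STATE ask a random query
\ENDWHILE
\STATE run checks of $m_1,\dots,m_t$ bits, stopping at the first negative answer
\UNTIL{all $t$ checks are passed}
\RETURN the outcome of measuring the newest register
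\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:star}(i)]
Call an iteration of the outer loop an \textit{attempt}. After a failed attempt, the old register is kept as part of the system. We first analyze one attempt on an ensemble of weight one and entropy $H_0$.

Let $\nu$ be the number of its random queries. By Lemma~\ref{lmm:alarm}(b) the alarm is certain once a single label survives, so $\Pr[\nu>k]\le N2^{-k}$. Let $\alpha_k$ be the probability of an alarm at the $k$-th test, and $P_k$ the sum of $P$ over the nodes reached by a $k$-th test without alarm. Then $\sum_kP_k\le\E\nu<\infty$. Lemma~\ref{lmm:random}(b), Lemma~\ref{lmm:alarm}(b,c), and the inequality $(a+b)^2\le\frac76a^2+7b^2$ give
\begin{align*}
\tfrac43P_k\le\tfrac76P_{k+1}+7\alpha_{k+1}.
\end{align*}
Summing over $k$ yields $\sum_kP_k\le42$. By Lemma~\ref{lmm:random}(a), the random queries therefore decrease the entropy by at least $\E\nu-84$.

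By Lemma~\ref{lmm:balance}(b), concavity of $h_2$, and Eq.~\eqref{eq:geom}, the alarm tests increase the entropy by at most
\begin{align*}
\sum_{k\ge0}\Pr[\nu\ge k]\,h_2\big(\Pr[\nu=k\,|\,\nu\ge k]\big)=H(\nu)\le\log(1+\E\nu)+2.
\end{align*}

By Lemma~\ref{lmm:alarm}(a) the candidate is wrong with probability at most $1/2$, so the attempt fails with probability at most $1/2$. Check $i$ is reached with a wrong candidate with probability
\begin{align*}
p_i\le2^{-1-m_1-\dots-m_{i-1}}\le2^{-i}.
\end{align*}
Since $m_i=2^{m_{i-1}}$, we have $p_im_i\le2^{1-i}$ for $i\ge2$, and $p_1m_1\le1/2$. By Eq.~\eqref{eq:fano}, the checks increase the entropy by at most $\sum_ih_2(2^{-i})+3/2\le5$. Thus the entropy $H_1$ of the nodes where the attempt fails satisfies
\begin{align}
\label{eq:attempt}
\E\nu+H_1\le H_0+\log(1+\E\nu)+91.
\end{align}

Now multiply Eq.~\eqref{eq:attempt} by the weight of the node where the attempt starts, and sum over all such nodes. The weights add up to the expected number of attempts, which lies in $[1,2]$, and the entropies telescope. The expected total number $q$ of random queries is finite, and concavity of the logarithm gives
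\begin{align*}
q\le H+2\log(1+q)+182.
\end{align*}
This implies first $q\le2H+O(1)$, and then $q\le H+2\log(H+1)+O(1)$.

The last attempt uses $t$ checks. Every other attempt has a wrong candidate, and an attempt runs on average at most $\sum_ip_i\le1$ checks on a wrong candidate. So the checks cost at most $t+2$ queries on average. If $M=N$, no wrong candidate passes check $t$. Otherwise each attempt outputs a wrong label with probability at most $2^{-1-m_t}\le\epsilon/2$, and the total error is at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rounds}]
Let $n:=\log N$ and $\lambda:=(n/h)^{1/r}\ge1$. We must achieve cost $O_r(h\lambda)$. For $r=1$, binary search suffices. For $r\ge2$, let $k_j:=\lceil h\lambda^j\rceil$ and $m:=k_1$. After a trivial first instrument, proceed in stages $j=1,\dots,r-1$.

Stage $j$ asks $k_j$ random queries in round $j$. Round $j+1$ opens with the isometry $\sum_x\ket x\otimes\sqrt{\Lambda_x}$, where $(\Lambda_x)$ is a minimum-error measurement for the current ensemble. If $j<r-1$, the same instrument performs the measurement of an $m$-bit check, and a negative answer starts stage $j+1$. After a positive answer, or at once if $j=r-1$, measure the register, query the candidate, and run a binary search if it is wrong. At most $r$ rounds are used.

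Let $H_j$ be the entropy of the nodes where stage $j$ starts, and $e_j$ the probability that stage $j$ takes place and has a wrong candidate. Queries do not increase $\err$. By Lemma~\ref{lmm:random}(c), each of the $k_j$ random queries thus decreases the entropy by at least $e_j/4$, whence $e_j\le4H_j/k_j$. By Eq.~\eqref{eq:fano},
\begin{align*}
H_{j+1}\le H_j+1+e_jm\le5H_j+1,
\end{align*}
so $H_j\le6^{j-1}h$. Stage $j+1$ is reached with probability at most $e_j$, hence
\begin{align*}
\E L\le k_1+\sum_{j=1}^{r-2}e_jk_{j+1}+e_{r-1}\lceil n\rceil+r2^{-m}\lceil n\rceil+r.
\end{align*}
Here $k_1\le2h\lambda$. Since $\lceil n\rceil=k_r$ and $k_{j+1}\le2\lambda k_j$, the term containing $e_j$ is at most $8\lambda H_j$. Finally $n\le m^r$, so $2^{-m}\lceil n\rceil=O_r(1)$.
\end{proof}

Table~\ref{tab:cost} collects the results.

\begin{table}[h!]
\begin{center}
\caption{Worst-case expected number of queries for zero-error identification among $N$ states of entropy at most $h$, for $1\le h\le\log N$.}
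\label{tab:cost}
\begin{tabular}{|l|c|c|}
\hline
States & Rounds & Cost\\
\hline
Commuting~\cite{Huf52} & one & at most $h+1$\\
Pure & unlimited & at most $h+2\log(h+1)+O(1)$\\
Arbitrary & fixed $r$ & $\Theta_r(h^{1-1/r}(\log N)^{1/r})$\\
Arbitrary & unlimited & $(1+o(1))(h+\log^*N)$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Extremal examples}
\label{sect:examples}

The ensembles of this section have the form $\rho_x=\tau_x/N$, where the $\tau_x$ are $N$ density operators on $\mathbb{C}^N$ with $\sum_x\tau_x=I$. The entropy of such an ensemble is the average of $S(\tau_x)$. We write $\tau_\cS:=\sum_{x\in\cS}\tau_x$. The building blocks are mixtures of random bases, as used for locking in Refs.~\cite{HLSW04,FHS13}. The next lemma is a variant of the estimates proved there.

\begin{lmm}[Random bases]
\label{lmm:bases}
For every integer $m\ge1$ there are density operators $\tau^{(m)}_x$ of rank at most $2^{2m+4}$, with sum $I$, such that for all $\cS\subseteq\cX$
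\begin{align}
\label{eq:disc}
\Big\|\tau^{(m)}_\cS-\frac{|\cS|}NI\Big\|\le2^{-m}.
\end{align}
\end{lmm}

\begin{proof}
Let $\tau^{(m)}_x$ be the average of $U\proj xU^\dagger$ over $J=2^{2m+4}$ independent Haar unitaries $U$. Fix a unit vector $\phi$ and a set with $0<|\cS|<N$. Then $\bra\phi\tau^{(m)}_\cS\ket\phi$ is an average of $J$ independent $\mathrm{Beta}(|\cS|,N-|\cS|)$ variables. These are sub-Gaussian with variance proxy $1/(4(N+1))$~\cite{MA17}. The average thus deviates from $|\cS|/N$ by more than $2^{-m-1}$ with probability at most $2e^{-8N}$. The unit sphere has a $1/4$-net of size at most $9^{2N}$, and the norm of a Hermitian operator is at most twice the largest modulus of its quadratic form on the net. A union bound concludes, since $2\cdot2^N9^{2N}e^{-8N}<1$.
\end{proof}

First, we consider unlimited rounds. Let
\begin{align}
\label{eq:hard}
\tau_x:=\frac{19}{20}\proj x+\frac1{20}\sum_{m\ge1}2^{-m}\tau^{(m)}_x.
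\end{align}
By Eq.~\eqref{eq:mixing}, the entropy is at most
\begin{align*}
h_2(1/20)+\frac1{20}\sum_{m\ge1}2^{-m}(3m+4)=h_2(1/20)+\frac12<1.
\end{align*}
Given $a\ge1$, apply Eq.~\eqref{eq:disc} with $1/(4a)<2^{-m}\le1/(2a)$. With $c:=1/160$, this gives
\begin{align}
\label{eq:frame}
\tau_\cS\ge\frac c{a^2}I\qquad\textrm{whenever }|\cS|\ge N/a.
\end{align}

The following lemma is the key step. It says that an outcome that points to a small set $\cT$ of labels leaves every large set of labels hard to resolve, whatever the guesser does next.

\begin{lmm}[Disturbance]
\label{lmm:disturb}
Consider any strategy for the ensemble in Eq.~\eqref{eq:hard}, a node $u$ with $|\cS_u|\ge N/a$, and an integer $t\ge0$. Let $e_u$ be the probability that the play reaches $u$ and does not end with the right label within $t$ further queries. Then, for every $\cT\subseteq\cX$,
\begin{align*}
Ne_u\ge\frac c{8a^2}\Tr F_u\tau_\cT-2^{t+1}a\,\frac{|\cT|}N\Tr F_u.
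\end{align*}
\end{lmm}

\begin{proof}
Write $K:=K_u$, $A_x:=K\tau_xK^\dagger$, and $f:=\Tr F_u=\sum_{x\in\cX}\Tr A_x$. For $x\in\cS_u$, let $E_x$ be the effect of the event that the strategy, continued from $u$ with answers given according to $x$, announces $x$ within $t$ queries. Each leaf announces only one label, so Eq.~\eqref{eq:kraft} for the subtree at $u$ gives $0\le E_x\le I$ and $\sum_xE_x\le2^tI$. Moreover,
\begin{align*}
Ne_u=\sum_{x\in\cS_u}\Tr(I-E_x)A_x.
\end{align*}

Let $\Pi$ project onto $|\cT|$ eigenvectors of $KK^\dagger$ with largest eigenvalues, or onto the whole space if its dimension is smaller. The operators $KK^\dagger$ and $F_u$ have the same nonzero eigenvalues, while $0\le\tau_\cT\le I$ and $\Tr\tau_\cT=|\cT|$. Ky Fan's principle thus gives $\Tr\Pi KK^\dagger\ge\Tr F_u\tau_\cT$.

Let $\cS':=\{x\in\cS_u\,|\,\Tr A_x\le2af/N\}$. By Markov's inequality $|\cS'|\ge N/(2a)$, so Eq.~\eqref{eq:frame} yields
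\begin{align*}
\sum_{x\in\cS'}\Tr\Pi A_x\ge\frac c{4a^2}\Tr\Pi KK^\dagger\ge\frac c{4a^2}\Tr F_u\tau_\cT.
\end{align*}
On the other hand, for $x\in\cS'$ we have $\|A_x\|\le2af/N$, and therefore
\begin{align*}
\Tr\Pi A_x&\le2\|\Pi E_x\sqrt{A_x}\|_2^2+2\|(I-E_x)\sqrt{A_x}\|_2^2\\
&\le\frac{4af}N\Tr\Pi E_x+2\Tr(I-E_x)A_x.
\end{align*}
The sum of the last expression over $\cS'$ is at most $2^{t+2}af|\cT|/N+2Ne_u$. Comparing the two bounds proves the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}(ii)]
Take a strategy for the ensemble in Eq.~\eqref{eq:hard} with error at most $\epsilon$ and $q:=\E L<\infty$. Define
\begin{align*}
a_0:=105\lceil q+2\rceil,\qquad a_k:=2^{a_{k-1}^5},\qquad\kappa:=\lceil q\rceil.
\end{align*}
We claim that $M<a_{\kappa+1}$. Suppose otherwise. Then $N\ge2a_\kappa$, and $\epsilon\le a_k^{-4}$ for all $k\le\kappa$.

Say that the $k$-th query \textit{jumps} if at least $N/a_{k-1}$ labels are consistent with the answers before it, and fewer than $N/a_k$ after it. Fix $1\le k\le\kappa$, write $a:=a_{k-1}$, and let $p_k$ be the probability of this jump.

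Let $\cV$ be the set of nodes $v$ that ask a $k$-th query, have $|\cS_v|\ge N/a$, and split off from $\cS_v$ a part $\cT_v$ with $|\cT_v|<N/a_k$. The other part has at least $N/(2a)$ labels and defines a child $u$ with $F_u=F_v$. We have
\begin{align*}
p_k=\frac1N\sum_{v\in\cV}\Tr F_v\tau_{\cT_v},\qquad\sum_{v\in\cV}\Tr F_v\le\frac aN\sum_{v\in\cV}|\cS_v|\Tr F_v\le aN,
\end{align*}
where the last step uses the first inequality in Eq.~\eqref{eq:kraft}.

Apply Lemma~\ref{lmm:disturb} to each such child, with $2a$ in place of $a$, with $\cT=\cT_v$, and with $t=a^4$. The events counted by the $e_u$ are disjoint, and each implies an error or $L>t$. Hence
\begin{align*}
\frac q{a^4}+\epsilon\ge\sum_ue_u\ge\frac c{32a^2}\,p_k-\frac{2^{a^4+2}a^2}{2^{a^5}}.
\end{align*}
Both $\epsilon$ and the last fraction are at most $a^{-4}$. Thus $p_k\le32(q+2)/(ca_{k-1}^2)$, and
\begin{align*}
\sum_{k=1}^\kappa p_k\le\frac{64(q+2)}{ca_0^2}.
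\end{align*}

A play with $L\le\kappa$ and no jump ends at a leaf $z$ with $|\cS_z|\ge N/a_\kappa\ge2$. At least $N/(2a_\kappa)$ of these labels differ from the announced one. By Eq.~\eqref{eq:frame}, the probability of reaching $z$ and erring is at least $c\Tr F_z/(4a_\kappa^2N)$, while the probability of reaching $z$ is at most $\Tr F_z/N$. Such leaves therefore have total probability at most $4a_\kappa^2\epsilon/c\le4/(ca_0^2)$. Altogether,
\begin{align*}
\Pr[L\le\kappa]\le\frac{68(q+2)}{ca_0^2}\le\frac1{q+2}.
\end{align*}
Then $q\ge(\kappa+1)\Pr[L>\kappa]\ge(q+1)^2/(q+2)>q$, a contradiction. The claim follows.

Since $a_k^6\le2^{a_{k-1}^6}$, the claim gives
\begin{align*}
\log^*M\le\kappa+1+\log^*(a_0^6)\le q+\log^*(q+2)+O(1).
\end{align*}
If $q\le\log^*M$ this is the stated bound, and otherwise there is nothing to prove.
\end{proof}

\begin{proof}[Proof of the formula for $W_\infty$]
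The upper bound follows from part (i), and for $h\le2$ the lower bound follows from part (ii). For $h>2$, let $\gamma:=(h-2)/\log N$ and replace $\tau_x$ with $(1-\gamma)\tau_x+\gamma I/N$. By Eq.~\eqref{eq:mixing} the entropy is at most $h$. A zero-error strategy for the mixture has zero error on both components, and its cost is the weighted average of its costs on them. The second component has entropy $\log N$. The cost is thus at least
\begin{align*}
(1-\gamma)(1-o(1))\log^*N+h-2,
\end{align*}
and $\gamma\log^*N=o(h)$.
\end{proof}

Second, we consider a fixed number of rounds. The idea is that $\tau^{(m)}_x$ is indistinguishable from white noise until about $m$ queries have been asked, so the guesser cannot tell when to measure.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rounds}]
Let again $n:=\log N$ and $\lambda:=(n/h)^{1/r}$. For $1\le i\le r+1$, put
\begin{align*}
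s_i:=\tfrac12h\lambda^{i-1},\qquad m_i:=\lceil s_i+\log(8r)\rceil,\qquad w_i:=\gamma\lambda^{1-i}.
\end{align*}
Let $\tau_x$ be the mixture of $\tau^{(m_i)}_x$ with weight $w_i$ for $1\le i\le r$, of $I/N$ with weight $w_{r+1}$, and of $\proj x$ with the remaining weight. By Eq.~\eqref{eq:mixing}, the entropy is at most the Shannon entropy of the weights plus
\begin{align*}
\gamma r\big(h+2\log(8r)+6\big)+\gamma h.
\end{align*}
As $h\ge1$, the total is at most $h$ for some $\gamma>0$ that depends only on $r$.

Fix a zero-error strategy with $r$ rounds. Let $\Pr_i$ refer to its plays on the states $\tau^{(m_i)}_x$, and $\Pr_0$ to its plays on the states $I/N$. Since $w_{r+1}>0$, it has zero error under $\Pr_0$. Each leaf $z$ is then reached with probability at most $\Tr F_z/N^2$, and Eq.~\eqref{eq:kraft} gives
\begin{align*}
{\Pr}_0[L\le s_{r+1}]\le2^{n/2}/N\le3/4.
\end{align*}

Let $t_i$ be the number of queries in the first $i-1$ rounds, so that $t_1=0$ and $t_{r+1}=L$. Let $\mathcal{A}_i$ be the event that $t_i\le s_i$ and $t_{i+1}>s_{i+1}$. If $L>s_{r+1}$ then some $\mathcal{A}_i$ occurs, so $\sum_{i=1}^r\Pr_0[\mathcal{A}_i]\ge1/4$.

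Let $\cV_i$ be the set of nodes $v$ that immediately follow the $i$-th instrument and have $\ell_v\le s_i$. The rest of round $i$ does not touch the quantum system. Given $v$ and the label $x\in\cS_v$, the probability $g_v(x)\in[0,1]$ of $\mathcal{A}_i$ is therefore independent of the states. Setting $g_v(x):=0$ outside $\cS_v$, we get
\begin{align*}
{\Pr}_i[\mathcal{A}_i]-{\Pr}_0[\mathcal{A}_i]=\frac1N\sum_{v\in\cV_i}\Tr\Big[F_v\sum_xg_v(x)\big(\tau^{(m_i)}_x-I/N\big)\Big].
\end{align*}
Since $g_v$ is a convex combination of indicator functions, the inner sum has norm at most $2^{-m_i}$ by Eq.~\eqref{eq:disc}. By Eq.~\eqref{eq:kraft}, $\sum_{v\in\cV_i}\Tr F_v\le2^{s_i}N$. The difference is thus at most $1/(8r)$ in modulus, and $\sum_i\Pr_i[\mathcal{A}_i]\ge1/8$. Hence
\begin{align*}
\E L\ge\sum_{i=1}^rw_is_{i+1}{\Pr}_i[\mathcal{A}_i]\ge\frac\gamma{16}h\lambda.
\end{align*}
\end{proof}

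Vertex transitivity, which speeds up the computation of the guesswork~\cite{DBK21}, does not remove these lower bounds. Identify $\cX$ with $\mathbb{Z}_N$ and let
\begin{align*}
\tau'_x:=\frac1N\sum_{g\in\mathbb{Z}_N}\proj g\otimes\tau_{x+g}.
\end{align*}
These states form an orbit of a cyclic shift, and their uniform ensemble has the same entropy as the original one. A guesser who holds $\tau_z$ can draw $g$, set $x=z-g$, and run any strategy for the new ensemble with translated queries. So the new ensemble costs at least as much, for any number of rounds and any error.

\section{A dimension-free strategy for pure states}
\label{sect:pure}

For pure states, certainty can come from unambiguous discrimination~\cite{Che98} instead of checks. This requires well-conditioned subsets of states, which are supplied by two results of Marcus, Spielman, and Srivastava~\cite{MSS15}.

\textit{Partition theorem.} If $\sum_x\proj{u_x}\le I$ and $\|u_x\|^2\le\delta$ for all $x$, then for every integer $k\ge1$ the vectors can be split into $k$ classes, on each of which $\|\sum\proj{u_x}\|\le(k^{-1/2}+\delta^{1/2})^2$. (It is stated there for sums equal to $I$, and one reduces to that case by adding short vectors.)

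\textit{Paving theorem.} There is an absolute constant $k_0$ such that the indices of any Hermitian matrix $T$ with zero diagonal can be split into $k_0$ classes whose principal submatrices have norm at most $\|T\|/6$.

\begin{lmm}
\label{lmm:bessel}
Let $b\ge0$ be an integer and let $\phi_x$ be unit vectors with $\sum_x\proj{\phi_x}\le2^bI$. There is a zero-error strategy that identifies each $\phi_x$ with $b+O(1)$ queries on average.
\end{lmm}

\begin{proof}
Apply the partition theorem to the vectors $2^{-b/2}\phi_x$ with $k=2^b$, and find the class with $b$ queries. The Gram matrix $G$ of the class has unit diagonal and satisfies $0\le G\le4I$, so $\|G-I\|\le3$. By the paving theorem, $\lceil\log k_0\rceil$ further queries leave a class with $\|G-I\|\le1/2$.

Then $G-I/2$ is positive semidefinite, and so it is the Gram matrix of some vectors $\chi_x$. The map $\phi_x\mapsto2^{-1/2}\ket x\oplus\chi_x$ preserves inner products and extends to an isometry. Apply it, and measure the projectors $\proj x$ together with the projector onto the second summand. With probability $1/2$ the label is found with certainty. Otherwise the normalized states have Gram matrix $2G-I$, which is again within distance $3$ of $I$, and we repeat from the paving step. On average two repetitions suffice.
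\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Write $\rho_x=\proj{\psi_x}$ and $p_x:=\|\psi_x\|^2$, so that $H=H(X)-S(\sigma)$. Measure the spectral projectors $\Pi_j$ of $\sigma$ for the intervals $(2^{-j-1},2^{-j}]$, $j\ge0$, and call the outcome $J$. Then $S(\sigma)\le\E J+1$, so $Z:=\log(1/p_X)-J$ satisfies $\E Z\le H+1$. Since $\rho_x\le\sigma$, we also have
\begin{align*}
\E\,2^{-Z}=\sum_{x,j}p_x2^j\|\Pi_j\psi_x\|^2\le\sum_xp_x\bra{\psi_x}\sigma^{-1}\ket{\psi_x}\le1.
\end{align*}
From $|Z|\le Z+2\cdot2^{-Z}$ we get $\E|Z|\le H+3$. Given $X$, the integer $\lfloor Z\rfloor$ determines $J$. Applying Eq.~\eqref{eq:geom} to its modulus, and adding one bit for its sign, gives $H(J|X)\le\log(H+1)+O(1)$.

Let $d_{xj}:=\|\Pi_j\psi_x\|^2\le2^{-j}$ be the joint distribution of $X$ and $J$, and let $A:=\lfloor\log(2^{-J}/d_{XJ})\rfloor\ge0$. Then
\begin{align*}
\E A\le H(X,J)-\E J=\E Z+H(J|X)\le H+\log(H+1)+O(1).
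\end{align*}
Once $J$ is known, $A$ is a function of the label. The guesser learns it through a Huffman code, at expected cost at most $H(A)+1\le\log(H+1)+O(1)$ by Eq.~\eqref{eq:geom}.

Every label that is still possible has $d_{xJ}>2^{-J-A-1}$. The projectors onto the corresponding post-measurement states therefore sum to at most $2^{J+A+1}\Pi_J\sigma\Pi_J\le2^{A+1}I$. Lemma~\ref{lmm:bessel} finishes with $A+O(1)$ queries on average, and adding the two costs proves the statement.
\end{proof}

\section{Conclusion}

We determined the worst-case cost of identifying the state of a quantum ensemble with subset queries, in terms of its entropy $h$ and its size $N$, for $1\le h\le\log N$. With unlimited measurements the cost is asymptotic to $h+\log^*N$, so Huffman's theorem has no dimension-free extension to general quantum side information, although a dimension-free bound holds for pure states. With a fixed number $r$ of rounds the cost is of order $h^{1-1/r}(\log N)^{1/r}$, so the reduction to one measurement that holds for the guesswork has no analog with any bounded number of measurements.

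We do not claim that the term $2\log(H+1)$ is optimal, and we have not addressed the computational efficiency of the strategies. Explicit ensembles exhibiting the iterated logarithm remain to be found.

\end{document}
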